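# A Sharp Last-Iterate Rate for the Yosida Penalization-Gradient Algorithm on Bounded Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moudafi and Al-Shemas extend their penalization-gradient algorithm to a multivalued maximal monotone operator $A$ by using its Yosida approximate $A_\gamma$ with a fixed index $\gamma$. We ask how the index should be chosen when only $n$ iterations are available and the iterates are not averaged. We assume that the constraint set has diameter at most $D$, that $A$ is bounded by $M$ on it, and that the penalty is exact. Among all indices $\gamma_k$ and steps $\lambda_k\le(2-\varepsilon)\gamma_k$ chosen in advance, the best worst-case gap of the $n$th iterate has the exact order $MD\sqrt{(\log n)/n}$. A geometrically decreasing index attains this order, and the logarithm is unavoidable already in $\mathbb R^5$. A fixed index, or one that is halved between stages, cannot improve on the order $MD\,n^{-1/4}$.

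## 1. Introduction

Consider a maximal monotone operator $A$ on a real Hilbert space $H$, a nonempty closed convex set $C\subset H$, and the variational inequality

$$0\in A\bar x+N_C(\bar x).\tag{1.1}$$

Write $J_\gamma^A=(I+\gamma A)^{-1}$ and $A_\gamma=(I-J^A_\gamma)/\gamma$. Given a convex penalty $\Psi$ with $\operatorname{argmin}\Psi=C$, we study the iteration

$$x_k=(I+\lambda_k\beta_k\partial\Psi)^{-1}\big(x_{k-1}-\lambda_kA_{\gamma_k}x_{k-1}\big).\tag{1.2}$$

For $\lambda_k=\gamma_k$ this is the splitting method of Attouch, Czarnecki and Peypouquet [2], which goes back to Passty [3]. For a general monotone operator, the theorems of [2–4] concern averages of the iterates. To avoid averaging, Moudafi and Al-Shemas [1, Section 4] propose (1.2) with a small fixed index $\gamma_k=\gamma$.

The index has two opposite effects. It damps the rotations that make averaging necessary, but it also moves the solution. This raises the question answered here: *how accurate can $x_n$ be made by the best choice of indices and steps?*

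We call $(A,C,x_0)$ a *problem of size $(D,M)$* if

$$x_0\in C\subset\operatorname{dom}A,\qquad \operatorname{diam}C\le D,\qquad \|w\|\le M\quad(z\in C,\ w\in Az).$$

Accuracy is measured by the usual gap function

$$\operatorname{gap}(x)=\sup\{\langle w,x-z\rangle: z\in C,\ w\in Az\}.$$

It is $M$-Lipschitz and nonnegative on $C$. Its zeros in $C$ are the solutions of (1.1), because $A+N_C$ is maximal monotone [5, Theorem 2.4].

Suppose that $\Psi$ is the indicator function of $C$, or that $\Psi=\operatorname{dist}(\cdot,C)$ and $\beta_k\ge M$. In both cases the penalty is exact (see Lemma 1.1 and [1, Remark 2.2]), and (1.2) becomes

$$x_k=P_C\big(x_{k-1}-\lambda_kA_{\gamma_k}x_{k-1}\big).\tag{1.3}$$

We work with (1.3) and return to the quadratic penalty in Section 3.

Fix $\varepsilon\in\,]0,1]$. A *schedule* is a sequence $(\lambda_k,\gamma_k)$ with

$$0<\lambda_k\le(2-\varepsilon)\gamma_k.\tag{1.4}$$

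It may depend on $n$, $D$ and $M$, but not otherwise on the problem. Its error $\mathcal E_n$ is the supremum of $\operatorname{gap}(x_n)$ over all problems of size $(D,M)$. Our main result is that, for an absolute constant $c>0$ and all large $n$,

$$c\,MD\sqrt{\frac{\log n}{n}}\ \le\ \inf_{\text{schedules}}\mathcal E_n\ \le\ 81\,MD\sqrt{\frac{\log n}{n}}.\tag{1.5}$$

Let us compare this with earlier work. For fixed parameters, the known $O(n^{-1/2})$ rate of asymptotic regularity of averaged maps [6] leads to a gap of order $n^{-1/4}$. We know of no better published last-iterate bound for (1.3) on this class. Last-iterate rates of order $n^{-1/2}$ hold for the proximal point method [7], which needs the resolvent of $A+N_C$. They also hold for extragradient and anchored methods when $A$ is Lipschitz [8–10]. Our upper bound starts from the idea, due to Brézis and Lions [7], of comparing consecutive residuals.

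In convex minimization, geometric steps are classical [11], and knowing the horizon is known to help the last iterate [12]. For the subgradient method it removes the logarithm altogether [13, 14]. By (1.5), this cannot be done for (1.3) with monotone operators.

The lower bound concerns algorithm (1.3) only. It does not apply to methods that keep additional information, such as an average or the auxiliary variable of Douglas–Rachford splitting.

We use two known facts, from [5] and [15] respectively.

**Lemma 1.1.** *We have $A_\gamma x\in A(J^A_\gamma x)$, and $\|A_\gamma x\|\le\|w\|$ for every $w\in Ax$. The map $I-\lambda A_\gamma$ is nonexpansive for $0\le\lambda\le2\gamma$.*

**Lemma 1.2.** *A monotone operator with nonempty graph has a maximal monotone extension whose range lies in the closed convex hull of the original range. If this range is bounded, the extension is everywhere defined.*

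Finally, rescaling $x$ and $A$ maps problems of one size onto problems of any other size. Schedules scale like $D/M$ and gaps like $MD$. In proving lower bounds we may therefore take $D=M=3$. We identify $\mathbb R^2$ with $\mathbb C$ and denote the closed unit disc by $\mathbb D$.

## 2. Main Results

### 2.1. The Upper Bound

**Theorem 2.1.** *Let $\lambda_k=\gamma_k$ and $\gamma_1\le D/M$. Assume that the ratios $\gamma_{k+1}/\gamma_k$ are nondecreasing and lie in $[1/2,1]$. Then, for every problem of size $(D,M)$ and all $1\le m\le n$,*

$$\frac{\|x_n-x_{n-1}\|}{\gamma_n}\le\frac{40D}{\gamma_m\sqrt m},\qquad \operatorname{gap}(x_n)\le\frac{40D^2}{\gamma_m\sqrt m}+\frac{\gamma_nM^2}{4}.\tag{2.1}$$

The point is that $m$ is free. The damping obtained while the index is large survives its later decrease.

*Proof.* Put

$$y_k=J^A_{\gamma_k}x_{k-1},\qquad u_k=\frac{x_{k-1}-y_k}{\gamma_k},\qquad b_k=\frac{y_k-x_k}{\gamma_k},\qquad r_k=u_k+b_k.$$

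Then $u_k\in Ay_k$, $b_k\in N_C(x_k)$ and $x_{k-1}-x_k=\gamma_kr_k$. Since $x_{k-1}\in C$, we have $\|r_k\|\le\|u_k\|\le M$ and $\langle b_k,r_k\rangle\le0$. The last inequality says that $\langle u_k,b_k\rangle\le-\|b_k\|^2$. Hence, for $z\in C$,

$$\langle u_k,y_k-z\rangle=\langle u_k,x_k-z\rangle+\gamma_k\langle u_k,b_k\rangle\le\langle r_k,x_k-z\rangle-\gamma_k\|b_k\|^2.\tag{2.2}$$

For $w\in Az$, monotonicity now gives

$$\langle w,x_k-z\rangle\le\langle u_k,y_k-z\rangle+\gamma_kM\|b_k\|\le\langle r_k,x_k-z\rangle+\frac{\gamma_kM^2}{4}.\tag{2.3}$$

It therefore suffices to prove the first inequality in (2.1).

Let $\eta_k=1-\gamma_{k+1}/\gamma_k$, $\Delta u=u_{k+1}-u_k$ and $\Delta b=b_{k+1}-b_k$. We have

$$y_{k+1}-y_k=-\gamma_k(r_k+\Delta u-\eta_ku_{k+1}).$$

The monotonicity of $A$ and of $N_C$ thus yields

$$\langle\Delta u,r_k\rangle+\|\Delta u\|^2\le\eta_k\langle\Delta u,u_{k+1}\rangle,\qquad\langle\Delta b,r_{k+1}\rangle\le0.$$

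Take squared norms in $r_{k+1}-\Delta b=r_k+\Delta u$, and use $2\langle\Delta u,u_{k+1}\rangle=\|u_{k+1}\|^2-\|u_k\|^2+\|\Delta u\|^2$. This gives

$$\|r_{k+1}\|^2+\|\Delta b\|^2+(1-\eta_k)\|\Delta u\|^2\le\|r_k\|^2+\eta_k\big(\|u_{k+1}\|^2-\|u_k\|^2\big).$$

Define

$$E_k=\|r_k\|^2+\eta_k\big(M^2-\|u_k\|^2\big).$$

Since $0\le\eta_{k+1}\le\eta_k\le1/2$, we obtain

$$\|r_k\|^2\le E_k\le M^2,\qquad E_{k+1}+\tfrac13\|r_{k+1}-r_k\|^2\le E_k.\tag{2.4}$$

Set $B=D^2/\gamma_m^2\ge M^2$. For $k\le m$ we have $\gamma_m\le\gamma_1(1-\eta_k)^{k-1}$ and $k\eta_k(1-\eta_k)^{k-1}\le1$. Hence $k\eta_k\le\gamma_1/\gamma_m\le(\gamma_1/\gamma_m)^2$, and so

$$E_k\le\|r_k\|^2+B/k\qquad(k\le m).\tag{2.5}$$

We show by induction that $E_k\le1600B/k$ for $k\le m$. For $k\le1600$ this follows from (2.4).

Let $k>1600$, and put $j=\lceil k/2\rceil$ and $\ell=\lfloor\sqrt k/10\rfloor\ge\sqrt k/20$. The interval $[j,k]$ contains at least $k/(3\ell)$ consecutive blocks of length $\ell$, and $E_j\le3200B/k$. So one block $[i,i+\ell]$ satisfies $E_i-E_{i+\ell}\le9600\,\ell B/k^2$. By (2.4) and the Cauchy–Schwarz inequality,

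$$\|r_{i'}-r_i\|^2\le3\ell(E_i-E_{i+\ell})\le288B/k\qquad(i\le i'\le i+\ell).$$

On the other hand, $\sum_{i<i'\le i+\ell}\gamma_{i'}r_{i'}=x_i-x_{i+\ell}$. A convex combination of these $r_{i'}$ therefore has norm at most $D/(\ell\gamma_m)\le20\sqrt{B/k}$. It follows that $\|r_i\|\le37\sqrt{B/k}$, and (2.5) gives

$$E_k\le E_i\le(37^2+2)B/k\le1600B/k.$$

This completes the induction. Finally, $\|r_n\|^2\le E_n\le E_m\le1600B/m$. □

**Corollary 2.2.** *For $n\ge3$, the schedule $\lambda_k=\gamma_k=(D/M)\,n^{-k/(2n)}$ satisfies $\mathcal E_n\le81MD\sqrt{(\log n)/n}$.*

*Proof.* The ratio $n^{-1/(2n)}$ is constant and exceeds $1/2$. For $m=\lceil n/\log n\rceil\le n$ we have $\gamma_m\ge e^{-1/2-1/(2e)}D/M\ge D/(2M)$. Since $\gamma_n=D/(M\sqrt n)$, the claim follows from (2.1). □

### 2.2. The Lower Bound

**Theorem 2.3.** *There are an absolute constant $c>0$ and an integer $n_0(\varepsilon)$ with the following property. For every $n\ge n_0(\varepsilon)$ and every schedule (1.4), some problem of size $(D,M)$ in $\mathbb R^5$ satisfies*

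$$\operatorname{gap}(x_n)\ge c\,MD\sqrt{(\log n)/n}.$$

No monotonicity or regularity of the schedule is assumed. The theorem rests on the next lemma, which says that an accurate schedule must spend a long time at indices below each of many scales $\alpha$.

**Lemma 2.4.** *There is $T_0=T_0(\varepsilon)$ with the following property. Let $T\ge T_0$ and $0<\alpha\le T^{-25}$, and suppose that a schedule satisfies*

$$\sum_{k\le n,\ \gamma_k\le81\alpha}\lambda_k\le\frac{T}{2\alpha}.\tag{2.6}$$

*Then some problem of size $(3,3)$ in $\mathbb R^5$ has $\operatorname{gap}(x_n)\ge\alpha/(300\sqrt T)$.*

In the construction, a coordinate $\nu$ normal to $C$ reads the current index, and two coordinates $s,v$ smooth this reading. The coordinate $v$ drives a weakly damped oscillator $p$ through a function $f$. We tune $f$ so that the final descent of $v$ excites the oscillator resonantly.

*Proof.* Throughout, $T_0$ is taken large enough, and $K$ denotes constants depending only on $\varepsilon$.

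*Step 1: the problem.* Let $[s]$ be the projection of $s$ onto $[0,1]$, let $\nu_+=\max\{\nu,0\}$, and set

$$a(\nu)=(1+\nu_+/\alpha)^{1/3}-1,\qquad\phi(\nu)=-\frac1{1+a(\nu)}.$$

Since $\phi'=3\alpha(a')^2$ almost everywhere, the Cauchy–Schwarz inequality gives $\Delta\phi\,\Delta\nu\ge3\alpha(\Delta a)^2$ for the increments between any two points.

Let $\zeta\in\mathbb C$ satisfy $\operatorname{Re}\zeta=1/T$, and let $f:\mathbb R\to\mathbb C$ be $T^{-1/2}$-Lipschitz with $f(0)=0$. Both will be chosen later. On $\mathbb C\times\mathbb R^3$ define

$$A(p,v,s,\nu)=\big(\alpha(\zeta p-f(v)),\ \alpha(v-[s]),\ \alpha(s-a(\nu)),\ \phi(\nu)\big),$$

$$C=\mathbb D\times[0,1]^2\times\{0\},\qquad x_0=(0,0,1,0).$$

With $P=|\Delta p|/\sqrt T$ we have

$$\alpha^{-1}\langle\Delta A,\Delta x\rangle\ge P^2-P|\Delta v|+|\Delta v|^2-|\Delta v||\Delta s|+|\Delta s|^2-|\Delta s||\Delta a|+3|\Delta a|^2\ge0.$$

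Thus $A$ is monotone and continuous, hence maximal monotone. On $C$ its norm is at most $1+\alpha(|\zeta|+3)$. The problem therefore has size $(3,3)$ whenever $|\zeta|\le KT^3$.

Write $x_k=(p_k,v_k,s_k,0)$ and $J^A_{\gamma_k}x_{k-1}=(\hat p_k,\hat v_k,\hat s_k,\hat\nu_k)$. Put

$$\theta_k=\frac{\lambda_k}{\gamma_k},\quad g_k=\alpha\gamma_k,\quad a_k=a(\hat\nu_k),\quad h_k=\frac{\theta_kg_k}{1+g_k},\quad q_k=1-\frac{\theta_kg_k\zeta}{1+g_k\zeta}.$$

The equation $\hat\nu_k+\gamma_k\phi(\hat\nu_k)=0$ gives

$$\gamma_k=\hat\nu_k(1+a_k)\le\alpha(1+a_k)^4.\tag{2.7}$$

The other real coordinates satisfy

$$\begin{aligned}\hat s_k&=\frac{s_{k-1}+g_ka_k}{1+g_k},& s_k&=\big[s_{k-1}+h_k(a_k-s_{k-1})\big],\\ \hat v_k&=\frac{v_{k-1}+g_k[\hat s_k]}{1+g_k},& v_k&=\big[v_{k-1}+h_k([\hat s_k]-v_{k-1})\big].\end{aligned}\tag{2.8}$$

They do not depend on $\zeta$ or $f$. Finally, define

$$W_0=0,\qquad W_k=q_kW_{k-1}+(1-q_k)f(\hat v_k).\tag{2.9}$$

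If $|W_k|\le|\zeta|$ for all $k\le n$, then the projection onto $\mathbb D$ is inactive and $p_k=W_k/\zeta$.

*Step 2: the final window.* Let $m\in\{0,\dots,n\}$ be the last index with $s_m=1$. Unless otherwise indicated, sums now run over $m<k\le n$. Put $t=\sum h_k$.

If $h_k>1$, then $g_k>1$, so $a_k\ge1$ by (2.7), and $s_k=1$. Thus $h_k\le1$ for $k>m$, and for these $k$ the outer brackets in (2.8) are inactive. Summing the recursion for $s_k$ gives

$$\sum h_ka_k=s_n-1+\sum h_ks_{k-1}\le t.$$

The indices with $a_k\le2$ therefore contribute at least $t/2$ to $\sum h_k$. They satisfy $\gamma_k\le81\alpha$ and $h_k\le\alpha\lambda_k$, so (2.6) yields $t\le T$.

Let $\rho_k=\min\{1,g_k(1+a_k)\}$. By (2.7), $\rho_k\le(g_k(1+a_k))^{1/5}\le\alpha^{2/5}(1+a_k)$. Hence

$$\rho:=\sum h_k\rho_k\le2t\alpha^{2/5}\le2T^{-9}.\tag{2.10}$$

Moreover,

$$h_k\le2\rho_k,\qquad|[\hat s_k]-s_{k-1}|\le\rho_k,\qquad|\hat v_k-v_{k-1}|\le\rho_k.\tag{2.11}$$

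In particular $h_k\le\sqrt{2\rho}\le T^{-4}$ for $k>m$.

If $t<1/2$, then $s_n\ge1-t>1/2$. In that case take $f=0$ and $\zeta=1/T$, and let $z$ be $x_n$ with $s_n$ replaced by $s_n/2$. Then $\langle Az,x_n-z\rangle=\alpha s_n^2/4\ge\alpha/16$, which proves the lemma. From now on we assume $t\ge1/2$.

*Step 3: the last crossings of $v$.* We measure time backward from the end by $\tau_k=\sum_{k<j\le n}h_j$. For $k>m$, put $d(\tau)=v_{k-1}-s_{k-1}$ on $I_k=[\tau_k,\tau_{k-1}[$. Define the $1$-Lipschitz function

$$V(\tau)=v_n+\int_0^\tau d(\tau')\,d\tau'\qquad(0\le\tau\le t).$$

By (2.8) and (2.11), $|V(\tau_k)-v_k|\le\rho$ for $m\le k\le n$. Consequently,

$$|V(\tau)-\hat v_k|\le\rho+3\rho_k\qquad(\tau\in I_k).\tag{2.12}$$

The difference $v-s$ increases by at most $2h_k$ at step $k$, so

$$d(\tau')\ge d(\tau)-2(\tau'-\tau)-2T^{-4}\qquad(0\le\tau\le\tau'<t).\tag{2.13}$$

We claim that $v_k>1/8$ for some $k\in\{m,\dots,n\}$. Suppose not, and let $j$ be the first index with $\sum_{m<k\le j}h_k\ge1/2$. Then $s_{k-1}\ge1/2$ for $m<k\le j$. By (2.8) and (2.11), $v_j\ge\frac12\cdot\frac38-\rho>\frac18$, a contradiction. Therefore $\max V>1/9$.

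For $\sigma\in\Sigma:=\,]0,1/10[$, let $\tau(\sigma)=\inf\{\tau:V(\tau)>\sigma\}$. Since $V$ is $1$-Lipschitz and $t\ge1/2$,

$$\tau(\sigma)\le t-1/90.\tag{2.14}$$

Call $\sigma$ *good* if $V>\sigma$ on $]\tau(\sigma),\tau(\sigma)+T^{-2}]$. Every level $\sigma<V(0)-T^{-2}$ is good. If $\sigma>V(0)$, then $V(\tau(\sigma))=\sigma$ and $d(\tau(\sigma))>0$. By (2.13), such a level is good as soon as $d(\tau(\sigma))\ge5T^{-2}$.

The image under $V$ of $\{|d|<5T^{-2}\}$ has measure at most $5T^{-2}t\le5/T$. The good levels thus have measure at least $1/10-6/T\ge1/11$.

*Step 4: a bound over the whole history.* In this step and the next, $\zeta$ ranges over the half-plane $\Pi=\{\operatorname{Re}\zeta\ge1/T\}$. Let $\chi_\sigma$ be the characteristic function of $]\sigma,\infty[$, and define

$$\kappa_0=0,\qquad\kappa_k(\sigma,\zeta)=q_k\kappa_{k-1}(\sigma,\zeta)+(1-q_k)\chi_\sigma(\hat v_k).$$

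We claim that

$$\int_\Sigma|\kappa_k(\sigma,\zeta)|\,d\sigma\le KT\qquad(0\le k\le n,\ \zeta\in\Pi).\tag{2.15}$$

With $X=2g_k\operatorname{Re}\zeta+g_k^2|\zeta|^2\ge2g_k/T$, we have

$$1-|q_k|^2=\theta_k\frac{2g_k\operatorname{Re}\zeta+(2-\theta_k)g_k^2|\zeta|^2}{1+X}\ge\frac{\varepsilon\theta_kX}{1+X}\ge\frac{2\varepsilon h_k}{T}.$$

Hence $|q_k|\le1-\varepsilon h_k/T$. The functions $e_k=\kappa_k-\chi_\sigma(v_k)$ satisfy $e_0=0$ and

$$e_k=q_ke_{k-1}+(1-q_k)\big(\chi_\sigma(\hat v_k)-\chi_\sigma(v_{k-1})\big)+\chi_\sigma(v_{k-1})-\chi_\sigma(v_k).$$

Now $|1-q_k|\le\theta_k$, and both $\theta_k|\hat v_k-v_{k-1}|$ and $|v_k-v_{k-1}|$ are at most $h_k$. Thus

$$\|e_k\|_{L^1(\Sigma)}\le(1-\varepsilon h_k/T)\|e_{k-1}\|_{L^1(\Sigma)}+2h_k.$$

By induction $\|e_k\|_{L^1(\Sigma)}\le2T/\varepsilon$, which proves (2.15).

*Step 5: the choice of $\zeta$ and $f$.* Consider

$$F(\zeta)=\int_\Sigma\Big(e^{-\zeta(t-\tau(\sigma))}\kappa_m(\sigma,\zeta)+\int_{\tau(\sigma)}^t\zeta e^{-\zeta(\tau-\tau(\sigma))}\chi_\sigma(V(\tau))\,d\tau\Big)d\sigma.$$

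This function is holomorphic for $\operatorname{Re}\zeta>0$. Integrating over the components of $\{V>\sigma\}$ shows that the inner integral has modulus at most $2+\#V^{-1}(\sigma)$. Also $\int\#V^{-1}(\sigma)\,d\sigma=\int_0^t|V'|\le T$. Together with (2.15), this gives $|F|\le KT$ on $\Pi$.

At the real point $\zeta=T^2$, the inner integral is nonnegative, and it is at least $1-1/e$ for good levels. By (2.14) and (2.15), the term containing $\kappa_m$ contributes at most $KTe^{-T^2/90}$ in modulus. Hence $F(T^2)\ge1/20$.

The function $4T^2\zeta(\zeta+T^2)^{-2}F(\zeta)$ tends to zero at infinity in $\Pi$. By the maximum principle, its modulus is at least $1/20$ at some point $\zeta$ with $\operatorname{Re}\zeta=1/T$. Fix this $\zeta$. Since

$$\frac{4T^2|\zeta|}{|\zeta+T^2|^2}\le\min\Big\{2,\ \frac{4|\zeta|}{T^2},\ \frac{4T^2}{|\zeta|}\Big\},$$

we obtain

$$|F(\zeta)|\ge1/40,\qquad T/K\le|\zeta|\le KT^3.\tag{2.16}$$

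Now set

$$f(v)=\frac1{e\sqrt T}\int_\Sigma e^{\zeta\tau(\sigma)}\chi_\sigma(v)\,d\sigma.$$

Because $\tau(\sigma)\le T$, this function is $T^{-1/2}$-Lipschitz and bounded by $T^{-1/2}$, and $f(0)=0$. By linearity,

$$W_k=\frac1{e\sqrt T}\int_\Sigma e^{\zeta\tau(\sigma)}\kappa_k(\sigma,\zeta)\,d\sigma.$$

So $|W_k|\le K\sqrt T\le|\zeta|/2$ by (2.15) and (2.16). It follows that $p_k=W_k/\zeta$ and $|p_k|\le1/2$ for all $k\le n$.

*Step 6: the last iterate.* Fubini's theorem gives

$$\frac{F(\zeta)}{e\sqrt T}=e^{-\zeta t}W_m+\int_0^t\zeta e^{-\zeta\tau}f(V(\tau))\,d\tau.$$

Telescoping $e^{-\zeta\tau_k}W_k$ in (2.9) gives

$$W_n=e^{-\zeta t}W_m+\sum\int_{I_k}\zeta e^{-\zeta\tau}f(\hat v_k)\,d\tau+\sum e^{-\zeta\tau_k}\big(q_k-e^{-\zeta h_k}\big)\big(W_{k-1}-f(\hat v_k)\big).$$

As $|\zeta|\ge1$, we have

$$|q_k-e^{-\zeta h_k}|\le|\zeta|h_k\frac{g_k|1-\zeta|}{|1+g_k\zeta|}+\frac{|\zeta|^2h_k^2}{2}\le3|\zeta|^2h_k\rho_k.$$

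Using (2.10), (2.12) and (2.16), we conclude that

$$\Big|W_n-\frac{F(\zeta)}{e\sqrt T}\Big|\le\frac{|\zeta|(t+3)\rho}{\sqrt T}+K\sqrt T\,|\zeta|^2\rho\le KT^{-5/2}.$$

Thus $|W_n|\ge1/(120\sqrt T)$.

Let $\xi=W_n/(2|W_n|)$ and $z=(p_n-\xi,0,0,0)\in C$. Then $Az=(\alpha(W_n-\zeta\xi),0,0,-1)$, and

$$\operatorname{gap}(x_n)\ge\langle Az,x_n-z\rangle=\alpha\Big(\frac{|W_n|}2-\frac1{4T}\Big)\ge\frac{\alpha}{300\sqrt T}.\qquad\square$$

*Proof of Theorem 2.3.* Take $D=M=3$ and $\delta=10^{-5}\sqrt{(\log n)/n}$. Suppose that $\operatorname{gap}(x_n)<\delta$ for every problem of this size in $\mathbb R^5$. For

$$300\sqrt{T_0}\,\delta\le\alpha\le\delta^{99/100},$$

put $T=(\alpha/(300\delta))^2$. Then $T_0\le T\le\delta^{-1/50}$, so $\alpha\le\delta^{1/2}\le T^{-25}$. By Lemma 2.4, condition (2.6) must fail:

$$\sum_{k\le n,\ \gamma_k\le81\alpha}\lambda_k>\frac{\alpha}{180000\,\delta^2}.$$

Integrating against $d\alpha/\alpha^2$ over this range gives

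$$162\,n\ge\sum_{k\le n}\frac{81\lambda_k}{\gamma_k}\ge\frac1{180000\,\delta^2}\log\frac{\delta^{-1/100}}{300\sqrt{T_0}}.$$

As $n\to\infty$, the right side divided by $n$ tends to $10^{10}/(180000\cdot200)>162$. This is a contradiction for $n\ge n_0(\varepsilon)$. □

*Remark 2.5.* Take $\lambda_k=\gamma_k=D/(M\sqrt n)$ and sum (2.3). The standard telescoping argument shows that the mean of $x_1,\dots,x_n$ has gap at most $MD/\sqrt n$. By Theorem 2.3, no schedule gives the last iterate this order of accuracy.

## 3. Applications

*(1) The Quadratic Penalty*

Let $\tilde x_k$ be generated by (1.2) with $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$ and $\tilde x_0=x_0$. The backward step is then $(I+\lambda_k\beta_kP_C)/(1+\lambda_k\beta_k)$; see [1, (3.11)].

The point $x_{k-1}-\lambda_kA_{\gamma_k}x_{k-1}$ lies within $\lambda_kM$ of $C$. At this point the backward step therefore differs from $P_C$ by at most $M/\beta_k$. By nonexpansiveness,

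$$\|\tilde x_n-x_n\|\le M\sum_{k\le n}1/\beta_k.$$

If $\beta_k\ge(M/D)n^{3/2}$, then $\operatorname{dist}(\tilde x_n,C)\le D/\sqrt n$, and the two gaps differ by at most $MD/\sqrt n$. For such penalty parameters, both bounds in (1.5) hold for (1.2), with different constants.

*(2) Nonsmooth Saddle-Point Problems*

Let $L$ be a finite convex-concave function on a product of Euclidean spaces, and let $C=C'\times C''$ have diameter at most $D$. Suppose that all values of $A=\partial_1L\times\partial_2(-L)$ have norm at most $M$.

For $z=(z',z'')\in C$, the function $\ell_z(x)=L(x',z'')-L(z',x'')$ is $\sqrt2M$-Lipschitz and satisfies $\ell_z(y_n)\le\langle u_n,y_n-z\rangle$. By (2.2),

$$\ell_z(x_n)\le D\|r_n\|+\gamma_nM^2/2.$$

With the schedule of Corollary 2.2, the duality gap $\sup_{z\in C}\ell_z(x_n)$ of the last iterate is thus at most $81MD\sqrt{(\log n)/n}$.

## 4. Fixed, Stagewise and Horizon-Free Indices

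The schedule of Corollary 2.2 changes the index gradually and depends on $n$. The usual alternatives lose a power of $n$.

**Proposition 4.1.** *(i) Suppose that each ratio $\gamma_{k+1}/\gamma_k$ either equals $1$ or is at most $1/2$. Then $\mathcal E_n\ge c\,MD\,n^{-1/4}$ for an absolute constant $c>0$. This includes every fixed index.*

*(ii) No infinite schedule with nonincreasing indices satisfies $\mathcal E_n=o(n^{-1/4})$.*

*(iii) Both statements are sharp. The schedules $\lambda_k=\gamma_k=(D/M)n^{-1/4}$ and $\lambda_k=\gamma_k=(D/M)k^{-1/4}$ each give $\mathcal E_n\le41MD\,n^{-1/4}$.*

*Proof.* Part (iii) is Theorem 2.1 with $m=n$. For the other parts, take $D=M=3$, $H=\mathbb C\times\mathbb R$, $C=\mathbb D\times\{0\}$ and $x_0=(1,0)$. Write $x_k=(p_k,0)$.

First let $A(p,\nu)=(\mathrm i\omega p,-1)$ with $0<\omega\le1$. Then $\operatorname{gap}(x_n)=\omega|p_n|$, and

$$|p_k|^2=\Big(1-\frac{\omega^2\lambda_k(2\gamma_k-\lambda_k)}{1+\omega^2\gamma_k^2}\Big)|p_{k-1}|^2\ge(1-\omega^2\gamma_k^2)|p_{k-1}|^2.\tag{4.1}$$

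Choosing $\omega^{-2}=1+2\sum_{k\le n}\gamma_k^2$ gives

$$\mathcal E_n\ge\Big(2+4\sum_{k\le n}\gamma_k^2\Big)^{-1/2}.\tag{4.2}$$

Next let $0<g\le1$ and $0\le m\le n$. Suppose that $\gamma_k\ge2g$ for $k\le m$ and $\gamma_k\le g$ for $m<k\le n$. With $\omega=g/8$, prescribe

$$(p,\nu)\mapsto(\mathrm i\omega p,-1)\quad(|p|\le1,\ 0\le\nu\le g),\qquad(1,\nu)\mapsto(0,-3/4)\quad(\nu\ge3g/2).$$

Each piece is monotone. Between the two pieces, the monotonicity product is at least $-\omega+\frac14\cdot\frac g2=0$. Lemma 1.2 therefore provides an everywhere defined maximal monotone extension $A$, bounded by $2$.

For $k\le m$ we have $J^A_{\gamma_k}x_0=(1,3\gamma_k/4)$, so $x_k=x_0$. For $k>m$ the resolvent points belong to the first piece, so (4.1) applies. Since $\operatorname{gap}(x_n)\ge\omega|p_n|$,

$$\mathcal E_n\ge\frac g8\Big(1-\frac{(n-m)g^4}{64}\Big)_+^{1/2}.\tag{4.3}$$

For (i), let $m$ be the number of indices $k\le n$ with $\gamma_k\ge n^{-1/4}$. Put $g=\min\{n^{-1/4},\gamma_m/2\}$, with the convention $\gamma_0=\infty$. The hypothesis on the ratios ensures that (4.3) applies. Since $n^{-1/4}/2\le g\le n^{-1/4}$, we get $\mathcal E_n\ge n^{-1/4}/17$.

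For (ii), apply (4.3) with $m=n$ to get $\mathcal E_n\ge\frac18\min\{1,\gamma_n/2\}$. If $\mathcal E_n=o(n^{-1/4})$, then $\gamma_n=o(n^{-1/4})$, and so $\sum_{k\le n}\gamma_k^2=o(\sqrt n)$. This contradicts (4.2). □

## 5. Conclusion

For bounded monotone variational inequalities with an exact penalty, the fixed Yosida index of [1] needs on the order of $\delta^{-4}$ iterations to guarantee a gap of $\delta MD$. A gradual geometric decrease reduces this to $\delta^{-2}\log(1/\delta)$, with no extra work per iteration and no averaging. No schedule (1.4) chosen in advance improves on this order. We have not optimized the constants. Indices chosen adaptively from the iterates are not covered, and the best horizon-free rate for nonmonotone indices remains undetermined.
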